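# Finite-Sample Limits of Prediction-Powered Linear Regression: When O(d) Unlabeled Points Reduce the Labels from d to log d

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how far the error bounds of *Finite-Sample Analysis of Prediction-Powered Linear Regression* [S] can be improved under the assumptions made there. The setting is a well-specified linear model in dimension $d$, with a well-conditioned sub-Gaussian design, sub-Gaussian noise, $n$ labeled points, $N$ unlabeled points and a black-box predictor $f$. Write $r(X)=f(X)-X^\top\theta^*$ and $Z=r(X)X$.

The paper [S] gives two analyses of prediction-powered inference (PPI), both with a leading term of order $\sqrt{d/n}$. The first takes $Z$ to be sub-Gaussian, or $r$ to be bounded. The second takes $Z$ to be sub-exponential. We show that the label requirements under these two assumptions can differ exponentially.

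For example, let the noise and $Z$ have unit scale, and let $N\ge\max(n,Cd)$. Ask for Euclidean error $\eta\in[C/\sqrt d,\,c]$ with probability $9/10$. Up to constants, the necessary and sufficient number of labels in the worst case is:

| Assumption on $Z$ | Unlabeled sample | Labels |
|---|---|---|
| sub-Gaussian | $N\ge d\,e^{C/\eta^2}$ | $\eta^{-4}\log(ed\eta^2)$ |
| sub-Gaussian | $N\le d\,e^{c/\eta^2}$ | $d/\eta^2$ |
| sub-exponential | any | $d/\eta^2$ |

Thus, at fixed accuracy, the assumptions of Theorem 1 in [S] allow estimation from $O(d)$ unlabeled points and $O(\log d)$ labels. No sparsity is assumed, and the design is unknown and may have dependent coordinates. Theorem 3 gives the minimax rate jointly in the sample sizes, dimension and confidence level, for every tail index between the two cases. It requires, besides enough unlabeled data, that the scale of $Z$ be at most the noise level or that least squares be well conditioned.

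The intuition is as follows. If two candidates $\theta,\theta'$ both leave a light-tailed residual, then $(\theta-\theta')^\top X$ has tails much thinner than a Gaussian's. Unlabeled data can check this, and we prove that a sub-Gaussian design has few such directions. The labels are needed only to choose among the remaining candidates.

Our estimator uses the constants in the assumptions, and we do not claim that it is computationally efficient.

## 2 Related Work

PPI is due to Angelopoulos et al. (2023), its tuned form to Angelopoulos, Duchi and Zrnic (2023), and its stratified form to Fisch et al. (2024). Without a constraint on $\theta^*$, least squares is minimax even for a known design (Mourtada, 2022). For nonparametric regression with a predictor accurate in $L^2$, Zhou (2026) shows that the leading minimax term is the smaller of the predictor's error and the supervised rate. Our sub-exponential case behaves in the same way, whereas lighter tails give a rate below both.

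Using unlabeled data to discard hypotheses is the idea of Balcan and Blum (2010). Our labeled step is a local entropy argument in the manner of Birgé (1983). The first term of our lower bound uses the sparse packings of Raskutti, Wainwright and Yu (2011).

The main new ingredient is Theorem 2, an entropy bound for thin directions. Talagrand's comparison theorem bounds sub-Gaussian processes from above (see van Handel, 2025). Lower bounds on suprema appear in Bourgain and Lewko (2017) and Pisier (2016) for sub-Gaussian orthonormal systems, and in Latała (2014) for log-concave vectors. A recent two-sided comparison of expected norms is in [H].

A lower bound on a supremum over $T$ directly gives only a tail probability of order $1/|T|$. In our problem this would cost a power of $d$ in the unlabeled sample size. We avoid that loss by constructing a coupling with small mutual information. The construction borrows from stochastic localization (Eldan, 2013) and its information-theoretic interpretation (El Alaoui and Montanari, 2022).

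## 3 Preliminaries

Put $\|W\|_{\psi_\alpha}=\sup_{p\ge1}p^{-1/\alpha}\|W\|_{L^p}$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Fix $d\ge2$ and $\alpha\in[1,2]$.

- **A1. Linear model:** $Y=X^\top\theta^*+\varepsilon$. We observe independent i.i.d. samples $(X_i,Y_i)_{i\le n}$ and $(\tilde X_j)_{j\le N}$ with the same covariate law, and the values of a fixed function $f$ at these covariates.
- **A2. Design:** $\mathbb EXX^\top\succeq\kappa_0I$ and $\sup_{\|u\|_2=1}\|u^\top X\|_{\psi_2}\le\sigma_X$.
- **A3. Noise:** $\varepsilon$ is centered and independent of $X$, with $\|\varepsilon\|_{\psi_2}\le\sigma$.
- **A4. Prediction residual:** $\sup_{\|u\|_2=1}\|u^\top(Z-\mathbb EZ)\|_{\psi_\alpha}\le R$.

The case $\alpha=2$ is Assumption A4(b) of [S]. A residual bounded by $R$ also satisfies it, with constant $2\sigma_XR$. The case $\alpha=1$ is the tail assumption in Section 5 of [S].

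Constants $c,C,c_0,C_0,\dots$ depend only on $\kappa_0$ and $\sigma_X$. Set
$$\beta=2-\frac2\alpha\in[0,1],\qquad t=\log\frac1\delta,\qquad d_k=k\log\frac{ed}{k}\quad(1\le k\le d).$$
Our sample size condition, with $C_0$ sufficiently large, is
$$\delta\le\tfrac1{10},\qquad N\ge C_0(d+t),\qquad\text{and either } R\le\sigma\ \text{ or }\ n\ge C_0(d+t).\tag{1}$$

Let $\hat\theta_f$ be the least squares fit of $f$ on the unlabeled sample, and $\hat\theta_{\rm LS}$ the least squares fit of $Y$ on the labeled sample. Let $\hat\Sigma_n,\hat\Sigma_N$ be the empirical second moment matrices.

**Lemma 1 (Baselines).** *Assume A1–A4 and (1).*

1. *$\|\mathbb EZ\|_2\le CR$. Hence $\|u^\top Z\|_{\psi_\alpha}\le CR$ for all unit $u$.*
2. *With probability at least $1-\delta/4$, $\|\hat\theta_f-\theta^*\|_2\le C_1R$.*
3. *If $n\ge C_0(d+t)$, then with probability at least $1-\delta/4$, $cI\preceq\hat\Sigma_n\preceq CI$ and $\|\hat\theta_{\rm LS}-\theta^*\|_2^2\le C\sigma^2(d+t)/n$.*

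*Proof.* Take orthonormal $u_1,u_2$ with $\mathbb EZ=\|\mathbb EZ\|_2u_1$. By Paley–Zygmund, $|u_2^\top X|\ge\sqrt{\kappa_0}/2$ with probability at least $c$. By Markov's inequality, for large $C$ this event intersects the event
$$|u_1^\top X|\le C,\qquad |u_2^\top Z|\le CR,\qquad |u_1^\top Z-\|\mathbb EZ\|_2|\le CR.$$
On the intersection $|r(X)|\le C'R$, so $\|\mathbb EZ\|_2\le C''R$.

For the other claims, use
$$\hat\theta_f-\theta^*=\hat\Sigma_N^{-1}\frac1N\sum_j r(\tilde X_j)\tilde X_j,\qquad \hat\theta_{\rm LS}-\theta^*=\hat\Sigma_n^{-1}\frac1n\sum_i\varepsilon_iX_i,$$
together with sub-Gaussian covariance concentration and Bernstein's inequality on a net of the sphere (Vershynin, 2018). ∎

Parts 2 and 3 show that, under (1), there is an estimator with squared error at most
$$C\min\{R^2,\ \sigma^2(d+t)/n\}\tag{2}$$
with probability $1-\delta$. Indeed, if $n<C_0(d+t)$, then $R\le\sigma$ and $\hat\theta_f$ achieves this.

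## 4 Finite Sample Bound for Screened Linear Regression

**Theorem 1 (Finite-sample error bound after screening).** *Assume A1–A4 and (1). For every real $k$ with $1\le k\le\min\{d,\,c_0\log(N/d)\}$, there is an estimator such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_2^2\le C\left(\frac{R^2}{k^\beta}+\sigma^2\,\frac{d_k+t}{n}\right).$$

We use the following result, which is proved in Section 5.

**Theorem 2 (Entropy of thin directions).** *Assume A2. There are constants $A\ge1$ and $C$ such that, for all $k\in[1,d]$, every $1/2$-separated subset of*
$$\mathcal T_k=\bigl\{v:\ \|v\|_2\le1,\ \ \mathbb P(|v^\top X|>\sqrt k)\le e^{-Ak}\bigr\}$$
*has at most $e^{Cd_k}$ elements.*

The order $d_k$ is attained when $X$ is uniform on $\{\pm1\}^d$, since $\mathcal T_k$ then contains all $k$-sparse unit vectors.

*Proof of Theorem 1.* If $t>d$, then (2) suffices. So assume $t\le d$.

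**Step 1: The estimator.** Put $p=e^{-Ak}$ and
$$\eta^2=C_2R^2k^{-\beta}+\sigma^2(d_k+t)/n,$$
with $C_2$ large. For a unit vector $u$, define
$$E(\theta,u)=\{x:\ |(f(x)-x^\top\theta)\,u^\top x|>\eta k/2\}.$$
Let $P$ be the law of $X$ and $P_N$ the unlabeled empirical measure. The screened set is
$$\hat\Theta=\Bigl\{\theta:\ \|\theta-\hat\theta_f\|_2\le C_1R,\ \ \sup_uP_N(E(\theta,u))\le p/8\Bigr\}.$$
Choose a maximal $\eta$-separated subset $\mathcal N\subset\hat\Theta$ using only the unlabeled data. Let $\hat\theta$ minimize $\sum_i(Y_i-X_i^\top\theta)^2$ over $\mathcal N$. If $\mathcal N$ is empty, return $\hat\theta_f$.

**Step 2: Screening retains the truth.** By Lemma 1 and Markov's inequality,
$$\mathbb P(|u^\top Z|>CRx^{1/\alpha})\le e^{-x}\qquad(x\ge1).$$
Take $x=(A+5)k$ and use $1/\alpha=1-\beta/2$. For large $C_2$, this gives $P(E(\theta^*,u))\le p/64$ for every $u$.

For fixed $x$, membership in $E(\theta,u)$ is decided by the sign of a polynomial of degree four in the $2d$ parameters $(\theta,u)$. These sets therefore have VC dimension at most $Cd$ (Warren, 1968). The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) show that, with probability at least $1-\delta/4$, all of them satisfy
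$$P_N(E)\le2P(E)+\gamma,\qquad P(E)\le2P_N(E)+\gamma,\qquad \gamma=C\,\frac{d\log(N/d)+t}{N}.$$
For large $C_0$ we have $\gamma\le\frac1{16}\sqrt{d/N}$. With $c_0=1/(2A)$, this is at most $p/16$.

On this event and that of Lemma 1(2), we obtain
$$\theta^*\in\hat\Theta,\qquad P(E(\theta,u))\le p/2\quad\text{for all }\theta\in\hat\Theta\text{ and all }u.$$
Condition on such an unlabeled sample, and fix $\theta_0\in\mathcal N$ within distance $\eta$ of $\theta^*$.

**Step 3: Counting the candidates.** Let $\theta\ne\theta'$ belong to $\mathcal N$, and put $u=(\theta-\theta')/\|\theta-\theta'\|_2$. The two products defining $E(\theta,u)$ and $E(\theta',u)$ differ by $\|\theta-\theta'\|_2(u^\top x)^2$. Hence
$$\{x:|u^\top x|>\sqrt k\}\subset E(\theta,u)\cup E(\theta',u),$$
and $u\in\mathcal T_k$.

It follows that $(\mathcal N\cap B(\theta',\rho)-\theta')/\rho\subset\mathcal T_k$ for all $\theta'\in\mathcal N$ and $\rho>0$. By Theorem 2, $\mathcal N\cap B(\theta',\rho)$ is covered by $e^{Cd_k}$ balls of radius $\rho/2$ centered in $\mathcal N$. Iterating down to radius $\eta/2$ gives
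$$|\mathcal N\cap B(\theta_0,2^j\eta)|\le e^{C(j+1)d_k}.\tag{3}$$

**Step 4: Using the labels.** We first note that $\|\hat\theta-\theta_0\|_2\le C(\eta+\sigma)$. If $R\le\sigma$, this follows from the diameter of $\hat\Theta$. Otherwise it holds on the event of Lemma 1(3), because $\hat\theta$ is a nearest point of $\mathcal N$ to $\hat\theta_{\rm LS}$ in the $\hat\Sigma_n$-norm. We may therefore assume $\eta\le\sigma$, and consider only candidates within $C\sigma$ of $\theta_0$.

Fix such a $\theta$, and write $v=\theta-\theta_0$ and $\rho=\|v\|_2$. The difference between the squared losses of $\theta$ and $\theta_0$ is
$$(X^\top v)^2+2(X^\top v)X^\top(\theta_0-\theta^*)-2\varepsilon X^\top v.$$
For $\rho\ge C\eta$, its mean is at least $\kappa_0\rho^2/2$ and its $\psi_1$-norm is at most $C\rho\sigma$. By Bernstein's inequality, its sample mean is nonpositive with probability at most $e^{-cn\rho^2/\sigma^2}$.

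Sum over dyadic shells using (3). The probability that some such candidate with $\rho>2^{j_0}\eta$ does at least as well as $\theta_0$ is at most
$$\sum_{j>j_0}\exp\{C(j+1)d_k-c\,4^j(d_k+t)\}\le\delta/4$$
for a large constant $j_0$. Thus $\|\hat\theta-\theta^*\|_2\le C\eta$, with total failure probability at most $\delta$. ∎

## 5 Proof of the Entropy Bound

Call a law $\mu$ on $\mathbb R^d$ *regular* if it is symmetric, has bounded support, and satisfies
$$\int xx^\top d\mu\succeq I,\qquad \int e^{u^\top x}d\mu\le e^{L^2\|u\|_2^2/2}\quad\text{for all }u.$$
In Lemmas 2 and 3, constants depend only on $L\ge1$. We repeatedly use the entropy inequality
$$\int g\,d\nu\le \mathrm{KL}(\nu\|\mu)+\log\int e^g\,d\mu.\tag{4}$$

**Lemma 2 (Coupling with a Gaussian).** *Let $\mu$ be regular and $\Gamma\succeq0$. There is a coupling of $X\sim\mu$ and $G\sim N(0,I_d)$, measurable in $\Gamma$, such that every smooth $\Phi:\mathbb R^d\to\mathbb R^d$ with bounded Jacobian satisfies*
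$$\mathbb E\,X^\top\Phi(G)\ \ge\ c_*\operatorname{tr}\Gamma-\mathbb E\|\nabla\Phi(G)-\Gamma\|_{\rm tr}.$$

*Proof.* **Step 1: Measures close to $\mu$.** Let $\nu$ have mean $\bar x$, covariance $S$ and divergence $D=\mathrm{KL}(\nu\|\mu)$. For an orthogonal projection $\Pi$ of rank $q$, Gaussian linearization gives
$$\int e^{\|\Pi x\|_2^2/(4L^2)}d\mu\le\mathbb Ee^{\|\Pi G\|_2^2/4}=2^{q/2}.$$
Applying (4) to this quadratic function, and to linear functions, yields
$$\operatorname{tr}(\Pi S)\le4L^2(q+D),\qquad\|\bar x\|_2^2\le2L^2D.\tag{5}$$
In particular, $S$ has at most $D$ eigenvalues above $8L^2$.

**Step 2: Spectral blocks.** Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $e_i$. Set $Q=\lceil32L^2\rceil$ and $a=1/(26L^2)$. Define
$$E_0=\operatorname{span}(e_1),\qquad E_b=\operatorname{span}\{e_i:Q^{b-1}<i\le Q^b\}\quad(b\ge1,\ Q^b\le d).$$
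Let $P_b$ project onto $E_b$, and put $m_b=\dim E_b\ge Q^b/2$ and $\bar\gamma_b=\gamma_{Q^b}$. Then
$$\operatorname{tr}\Gamma\le2Q\sum_bm_b\bar\gamma_b,\qquad\sum_{b'<b}m_{b'}\le\frac{2m_b}Q.\tag{6}$$
Define $\Omega e_i=(\bar\gamma_b/\gamma_i)e_i$ for $e_i\in E_b$, with $0/0=0$, and let $\Omega$ vanish on the remaining eigenvectors. Then $0\preceq\Omega\preceq I$ and $\Gamma\Omega=\sum_b\bar\gamma_bP_b$.

**Step 3: The coupling.** Start from $\nu=\mu$. Process the blocks in increasing order, making $J_0$ updates in each, with step size $\tau=a/\sqrt{J_0}$. Each block will produce a matrix $M_b=M_bP_b$. Let $W_b$ be the sum of the ranges of the earlier matrices $M_{b'}$.

At an update in block $b$, let $\bar x,S$ be the mean and covariance of the current $\nu$. Let $U$ be the span of the eigenvectors of $S$ with eigenvalue above $8L^2$, and put
$$F=\{z\in E_b:\ z\perp U,\ Sz\perp W_b\}.$$
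Choose an orthonormal basis $(z_j)$ of $F$. Draw a fresh standard Gaussian vector $g$ in $E_b$, put $s_j=\operatorname{sign}(g^\top z_j)$, and update
$$\nu(dx)\ \longleftarrow\ \Bigl(1+\tau\sum_js_jz_j^\top(x-\bar x)\Bigr)\nu(dx).$$
Since the support is bounded, this is a probability measure when $J_0$ is large enough. The measures form a martingale, and the mean moves by $\tau\sum_js_jSz_j$.

Let $\xi\sim N(0,1)$ have density $\varphi$, and put $\omega(y)=\mathbb P(\xi>|y|)/\varphi(y)$. Then $0\le\omega\le\sqrt{\pi/2}$ and $\mathbb E\omega(\xi)=\sqrt{2/\pi}$. For smooth Lipschitz $\psi$, integration by parts gives
$$\mathbb E[\operatorname{sign}(\xi)\psi(\xi)]=\mathbb E[\omega(\xi)\psi'(\xi)].\tag{7}$$
Define
$$M_b=\frac a{J_0}\sum_{\text{updates in }b}\ \sum_j\omega(g^\top z_j)\,Sz_jz_j^\top,\qquad M=\sum_bM_b.$$
Since $F\perp U$, we have $\|M_b\|_{\rm op}\le8aL^2\sqrt{\pi/2}\le1$. The $M_b$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Hence $\|M\|_{\rm op}\le1$.

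Finally, with an independent $G''\sim N(0,I_d)$, set
$$G=\Omega\,J_0^{-1/2}\sum_{\text{all updates}}g+(I-\Omega^2)^{1/2}G''.$$
Given all the Gaussian vectors, draw $X$ from the final $\nu$. Then $G\sim N(0,I_d)$, and $X\sim\mu$ by the martingale property. All choices can be made measurably in $\Gamma$.

**Step 4: Each block contributes.** The expected increase of $D=\mathrm{KL}(\nu\|\mu)$ in one update equals the expected divergence of the new measure from the old one. Bounding that divergence by $\chi^2$ gives at most
$$\tau^2\operatorname{tr}(P_FS)\le8L^2\tau^2m_b,$$
where $P_F$ projects onto $F$. Throughout block $b$, therefore,
$$\mathbb ED\le8L^2a^2Q^b\le16L^2a^2m_b.$$

By Step 1 and (6), $F$ has codimension at most $D+2m_b/Q$ in $E_b$. Thus (5) gives
$$\operatorname{tr}(P_FS)\ge\int\|P_bx\|_2^2\,d\nu-10L^2D-\frac{8L^2m_b}{Q}.$$
Since $\mathbb E\nu=\mu$, it follows that
$$\mathbb E\operatorname{tr}(P_FS)\ge m_b\bigl(1-160L^4a^2-8L^2/Q\bigr)\ge m_b/2.$$
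Using (6) again,
$$\mathbb E\operatorname{tr}(M^\top\Gamma\Omega)=\sum_b\bar\gamma_b\,\mathbb E\operatorname{tr}M_b\ge c_*\operatorname{tr}\Gamma,\qquad c_*=\frac{a\sqrt{2/\pi}}{4Q}.$$

**Step 5: Integration by parts.** Given the Gaussian vectors, the mean of $X$ is the sum of the increments $\tau s_jSz_j$. Each $S$ and $z_j$ depends only on earlier Gaussian vectors, and $G$ is a fixed linear function of all of them. Applying (7) to each coordinate $g^\top z_j$ gives
$$\mathbb E\,X^\top\Phi(G)=\mathbb E\operatorname{tr}\bigl(M^\top\nabla\Phi(G)\,\Omega\bigr).$$
Replacing $\nabla\Phi(G)$ by $\Gamma$ changes the right side by at most $\mathbb E\|\nabla\Phi(G)-\Gamma\|_{\rm tr}$. Step 4 completes the proof. ∎

**Lemma 3 (Coupling with small information).** *Let $\mu$ be regular, and let $T$ be a finite subset of the unit ball with $|T|\ge2$. Put*
$$w=\mathbb E\max_{v\in T}v^\top G,\qquad \Lambda=\log(2d/w^2).$$
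*For every integer $J\ge16\Lambda/c_*^2$, there is a pair $(X,V)$ with $X\sim\mu$ and $V\in T$ such that*
$$\mathbb E\,X^\top V\ge\frac{c\,w}{\sqrt J},\qquad I(X;V)\le\frac{\log|T|}{J}.$$

*Proof.* **Step 1: A matrix martingale.** Let $B_s$ be standard Brownian motion in $\mathbb R^d$. Let $h(z)=\max_{v\in T}v^\top z$, and let $V=\nabla h(B_1)$ be the almost surely unique maximizer. For $s\le1/2$, put
$$h_s(z)=\mathbb Eh(z+\sqrt{1-s}\,G),\qquad\Gamma_s=\nabla^2h_s(B_s).$$
Then $\nabla h_s(B_s)=\mathbb E[V\mid B_s]$, and $\Gamma_s$ is a positive semidefinite martingale. Gaussian integration by parts gives
$$\nabla^2h_s(z)=(1-s)^{-1/2}\,\mathbb E[\nabla h(z+\sqrt{1-s}\,G)G^\top].$$
Hence $\mathbb E\operatorname{tr}\Gamma_s=\operatorname{tr}\Gamma_0=w$. Bessel's inequality gives $\|\Gamma_s\|_F^2\le2$.

**Step 2: The martingale moves slowly.** Let $\phi(s)=\mathbb E\operatorname{tr}(\Gamma_s\log\Gamma_s)$. Convexity gives $\phi(0)\ge w\log(w/d)$. Jensen's inequality, with the eigenvalues weighted by their size, gives
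$$\phi(1/2)\le w\log\bigl(\mathbb E\|\Gamma_{1/2}\|_F^2/w\bigr)\le w\log(2/w).$$
Thus $\phi(1/2)-\phi(0)\le w\Lambda$.

For positive definite $\Gamma,\Gamma'$, we have
$$\operatorname{tr}\bigl[\Gamma'(\log\Gamma'-\log\Gamma)-\Gamma'+\Gamma\bigr]\ge\|\Gamma'^{1/2}-\Gamma^{1/2}\|_F^2.$$
To see this, expand both sides in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Apply the inequality to $\Gamma_s+\zeta I$ and $\Gamma_{s'}+\zeta I$ for $s<s'$, use the martingale property, and let $\zeta\downarrow0$. This gives
$$\mathbb E\|\Gamma_{s'}^{1/2}-\Gamma_s^{1/2}\|_F^2\le\phi(s')-\phi(s).$$
Also,
$$\|\Gamma'-\Gamma\|_{\rm tr}\le\|\Gamma'^{1/2}-\Gamma^{1/2}\|_F\bigl(\sqrt{\operatorname{tr}\Gamma'}+\sqrt{\operatorname{tr}\Gamma}\bigr).$$
With $s_j=j/(2J)$, Cauchy–Schwarz now gives
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\|\Gamma_{s_{j+1}}-\Gamma_{s_j}\|_{\rm tr}\le2w\sqrt{\Lambda/J}\le c_*w/2.\tag{8}$$

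**Step 3: Coupling on one interval.** Conditionally on $B_{s_j}$, apply Lemma 2 with
$$\Gamma=\Gamma_{s_j},\qquad G=\sqrt{2J}\,(B_{s_{j+1}}-B_{s_j}),\qquad\Phi(g)=\sqrt{2J}\,\nabla h_{s_{j+1}}\bigl(B_{s_j}+g/\sqrt{2J}\bigr).$$
Draw $X^{(j)}$ from its conditional law given $(\Gamma,G)$, using independent randomness. Then $X^{(j)}\sim\mu$ is independent of $B_{s_j}$. Since $\nabla\Phi(G)=\Gamma_{s_{j+1}}$,
$$\mathbb E\,V^\top X^{(j)}\ge(2J)^{-1/2}\bigl(c_*w-\mathbb E\|\Gamma_{s_{j+1}}-\Gamma_{s_j}\|_{\rm tr}\bigr).$$
Independence, data processing and the Markov property give
$$I(X^{(j)};V)\le I(X^{(j)};V\mid B_{s_j})\le H(V\mid B_{s_j})-H(V\mid B_{s_{j+1}}),$$
where $H$ is Shannon entropy. These differences sum to at most $\log|T|$.

Now choose $j$ uniformly and set $X=X^{(j)}$. The first conclusion follows from (8). The second follows from convexity of relative entropy, since all $J$ couplings have the same marginals. ∎

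*Proof of Theorem 2.* Condition $X$ on a large ball, multiply it by an independent random sign, and rescale by $a_0=\sqrt{2/\kappa_0}$. If the ball is large enough, the resulting vector $X^\circ$ has a regular law with $L\le C$, and
$$\mathbb P(|v^\top X^\circ|>a_0\sqrt k)\le2e^{-Ak}\qquad(v\in\mathcal T_k).$$
Let $b\ge1$ be a constant to be chosen, and set $A=2L^2b^2$. For $v\in\mathcal T_k$, Cauchy–Schwarz gives
$$\mathbb Ee^{b\sqrt k\,v^\top X^\circ}\le e^{a_0bk}+(2e^{-Ak})^{1/2}e^{L^2b^2k}\le e^{(a_0+2)bk}.\tag{9}$$

Let $T\subset\mathcal T_k$ be $1/2$-separated, and put $m=\log|T|$. We may assume $m\ge bk$. Sudakov's minoration gives $w\ge c\sqrt m$, so $\Lambda\le C\log(ed/k)$. Set
$$J=\lceil m/(bk)\rceil\le2m/(bk).$$
Suppose that $J\ge16\Lambda/c_*^2$. Apply (4) to the coupling in Lemma 3, with the product of its marginals as reference measure. By (9),
$$c\,b^{3/2}k\le b\sqrt k\;\mathbb E\,V^\top X^\circ\le\frac mJ+(a_0+2)bk\le(a_0+3)bk.$$
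Here $c$ does not depend on $b$, so this is false for a large enough constant $b$. Hence $J<16\Lambda/c_*^2$, and $m\le bkJ\le Cd_k$. ∎

## 6 Finite-Sample Minimax Analysis

### 6.1 Assumptions

Take $\kappa_0\le1/2$ and $\sigma_X\ge2$, so that the class contains the designs used below. Let $\mathfrak M$ be the infimum of all $\rho^2$ for which some estimator satisfies
$$\mathbb P(\|\hat\theta-\theta^*\|_2>\rho)\le\delta$$
under every model obeying A1–A4.

### 6.2 Main finite-sample bound

**Theorem 3 (Minimax rate).** *Assume $\kappa_0\le1/2$, $\sigma_X\ge2$, condition (1) and $N\ge n$. Uniformly in $\alpha\in[1,2]$,*
$$\mathfrak M\asymp\underbrace{\max_{1\le k\le d}\min\Bigl\{\frac{R^2}{k^\beta},\frac{\sigma^2d_k}n\Bigr\}}_{\Psi_1}+\underbrace{\min\Bigl\{\frac{R^2}{\log^\beta(N/d)},\frac{\sigma^2d}n\Bigr\}}_{\Psi_2}+\underbrace{\min\Bigl\{R^2,\frac{\sigma^2t}n\Bigr\}}_{\Psi_3},$$
*where $k$ is real. The lower bound holds even if the statistician knows that $f\equiv0$ and $\varepsilon\sim N(0,\sigma^2)$. For $\alpha=2$, it also holds under the restrictions $|r(X)|\le R$ and $\|X\|_2=\sqrt d$.*

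*Proof.* **Step 1: Upper bound.** The function $R^2k^{-\beta}$ is nonincreasing on $[1,d]$, and $\sigma^2d_k/n$ is increasing. If they do not cross, then $\Psi_1$ equals $R^2$ or $\sigma^2d/n$, and (2) suffices.

Otherwise both equal $\Psi_1$ at some $k_*$. Apply Theorem 1 with $k=\min\{k_*,c_0\log(N/d)\}$, which is at least $1$ for large $C_0$. This gives
$$\mathfrak M\le C\Bigl(\Psi_1+\frac{R^2}{\log^\beta(N/d)}+\frac{\sigma^2t}n\Bigr).$$
Taking the minimum with (2) proves the upper bound.

**Step 2: Admissible models.** From now on $f\equiv0$ and $\varepsilon\sim N(0,\sigma^2)$. Suppose that the design satisfies A2 with constants $1/2$ and $2$, that $\|\theta^*\|_2=\rho$, and that $|X^\top\theta^*|\le\rho\sqrt m$ almost surely. For unit $u$ and $p\ge1$, Cauchy–Schwarz gives
$$\|u^\top Z\|_{L^p}\le8\rho\min\{\sqrt p,\sqrt m\}\sqrt p\le8\rho\,m^{\beta/2}p^{1/\alpha}.$$
Thus A4 holds whenever
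$$\rho^2\le R^2/(256\,m^\beta).\tag{10}$$
For $\alpha=2$, this also gives $|r(X)|\le R$.

We use two standard facts (Tsybakov, 2009; Raskutti, Wainwright and Yu, 2011).

- For each integer $1\le k\le d$, there is a $c$-separated set $\mathcal V_k$ of $k$-sparse unit vectors with $\log|\mathcal V_k|\ge cd_k$.
- If $M\ge2$ laws each have divergence at most $c_1\log M$ from a common reference law, with $c_1$ a small absolute constant, then every test among them has worst-case error at least $1/4$. This follows from the Fano and Pinsker inequalities.

Let $\mu_0$ be uniform on $\{\pm1\}^d$. Our reference law has design $\mu_0$ and $\theta^*=0$.

**Step 3: The term $\Psi_1$.** Use the design $\mu_0$ and the parameters $\theta^*=\rho v$ with $v\in\mathcal V_k$, where
$$\rho^2=c\min\{R^2k^{-\beta},\ \sigma^2d_k/n\}.$$
Since $|v^\top X|\le\sqrt k$, condition (10) holds with $m=k$. The divergence from the reference is $n\rho^2/(2\sigma^2)\le c_1\log|\mathcal V_k|$. Hence $\mathfrak M\ge c\rho^2$. Rounding a real $k$ down costs at most a factor of two, so $\mathfrak M\ge c\Psi_1$.

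**Step 4: The term $\Psi_2$.** Put $m=C_3\log(N/d)$. For $v\in\mathcal V_d$, let the design be $\mu_0$ conditioned on $|v^\top X|\le\sqrt m$. By Hoeffding's inequality, the removed mass satisfies
$$q\le2e^{-m/2}\le c_2d/N,$$
where $c_2$ can be made arbitrarily small by increasing $C_3$.

Under $\mu_0$, unit linear forms have fourth moment at most $3$. After conditioning, their second moments are therefore at least $1-\sqrt{3q}\ge1/2$, and their $\psi_2$-norms are at most $2$. Take $\theta^*=\rho v$ with
$$\rho^2=c\min\{R^2m^{-\beta},\ \sigma^2d/n\}.$$
Then (10) holds. The divergence of the full data from the reference is at most
$$(n+N)\log\frac1{1-q}+\frac{n\rho^2}{\sigma^2}\le(4c_2+c)\,d\le c_1\log|\mathcal V_d|.$$
Hence $\mathfrak M\ge c\Psi_2$.

**Step 5: The term $\Psi_3$.** Use the design $\mu_0$ and $\theta^*=(\pm\rho,0,\dots,0)$, with $\rho^2=c\Psi_3$. Condition (10) holds with $m=1$, and the divergence between the two laws is $2n\rho^2/\sigma^2\le t/4$. By the Bretagnolle–Huber inequality, every test has worst-case error at least $\delta^{1/4}/4>\delta$. Thus $\mathfrak M\ge c\Psi_3$. ∎

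### 6.3 Comparison with PPI and stratified PPI

Assume the conditions of Theorem 3, and take $\delta=1/10$.

**The two assumptions of [S].** For $\alpha=1$, the theorem gives
$$\mathfrak M\asymp\min\{R^2,\ \sigma^2d/n\}.$$
The dimension dependence in the second analysis of [S] therefore cannot be improved in the worst case. By Step 3, this remains so when the design is known.

For $\alpha=2$ and $\log(ed)\le nR^2/\sigma^2\le d$, the crossing point satisfies $k_*\le\sqrt d$, and
$$\mathfrak M\asymp R\sigma\sqrt{\frac{\log d}{n}}+\frac{R^2}{\log(N/d)}.$$
Throughout this range, the bound in Theorem 1 of [S] is at least of order $R^2$. The first term above is the minimax rate for an $\ell_1$-ball, although no such constraint is assumed. The second term shows that the additional unlabeled cost must be exponential in the squared inverse accuracy. Taking $R=\sigma=1$ and $k\asymp\eta^{-2}$ in Theorems 1 and 3 gives the table in Section 1.

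**Tuning and stratification do not give this gain.** Since $f$ is a function of $X$, we have $\mathbb E[\varepsilon r(X)]=0$. The variance proxy in [S] is therefore $\mathbb E\varepsilon^2+\lambda^2\mathbb Er(X)^2$, which is smallest at $\lambda=0$. The same holds within any stratum defined by $X$.

More directly, consider stratified PPI with weights equal to the stratum proportions in both samples. Suppose the tuning parameters lie in $[0,1]$ and do not depend on the labels, and that the Hessian $\hat H$ is invertible. Then $\hat H\preceq\hat\Sigma_n+\hat\Sigma_N$, and the noise enters the estimator as $\hat H^{-1}n^{-1}\sum_i\varepsilon_iX_i$. For $N(0,\sigma^2)$ noise,
$$\mathbb E\bigl[\|\hat\theta_{\rm PP}-\theta^*\|_2^2\mid\text{covariates}\bigr]\ \ge\ \frac{\sigma^2\operatorname{tr}\hat\Sigma_n}{n\,\|\hat\Sigma_n+\hat\Sigma_N\|_{\rm op}^2}.$$
The right side is of order $\sigma^2d/n$ whenever both Gram matrices are well conditioned, whatever the predictor and the number of strata.

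The improvement in Theorem 1 comes from using the tails of the predictions to exclude parameter values. If A2 and A4 hold conditionally on just one known stratum, the same theorem applies to the observations in that stratum, provided its sample sizes satisfy (1).
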